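# Stabilization of Two-Mode Linear Switched Systems with Long Input Delay: How Wide Can the Dwell-Time Window Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-input linear systems that switch between two controllable modes under a constant input delay $D$. The time between switchings lies in $[\tau,\tau+\eta]$, and future switching instants are unknown. Existing average predictor feedbacks for this problem require nearly equal modes and do not use the upper bound. We allow any distance between the modes and study the supremum $\eta^\star(D)$ of the widths $\eta$ that some causal, possibly nonlinear, controller tolerates. Suppose that the monodromy matrix for $\eta=0$ has no eigenvalue on the unit circle. Then, as $D\to\infty$, either $\eta^\star(D)$ stays bounded away from zero, or it is exponentially small, or it equals $\tau/\lfloor D/\tau\rfloor$ for all $D$ outside a set of finite measure. An invariant-subspace test decides which case occurs. The eigenvalue assumption cannot be dropped. For a plant with a fixed system matrix of spectral abscissa zero, whose input changes sign at every switching, $\eta^\star(D)\sim2\tau^2/D$, and $\eta^\star(D)=2\tau/\lfloor D/\tau\rfloor$ when $\lfloor D/\tau\rfloor$ is even and positive. The controllers are explicit, and the impossibility results cover all causal controllers.

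## 1. Introduction

### 1.1 Motivation for Using a Maximum Dwell Time

Many delayed processes alternate between two regimes, such as throttling and braking, at a roughly regular pace. A predictor for such a process needs the switching signal one delay ahead. When the delay exceeds the minimum dwell time, that bound alone does not determine the mode at this distance. A minimum and a maximum dwell time together may determine it, provided the timing errors accumulated over the delay are small enough. We ask how close the two bounds must be for stabilization.

### 1.2 Literature Related to Delay Compensation Under Switching

Predictor feedback compensates any constant input delay for a time-invariant plant [4]. For switched plants, Lyapunov methods typically restrict the delay or the dynamics [5, 6]. Exact prediction is possible when the future switching signal is given [7] or is generated by the state [8].

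For unknown, time-dependent switching, the closest results are those of Katsanikakis and Bekiaris-Liberis [1, 2] and of Katsanikakis, Bekiaris-Liberis and Bresch-Pietri [3]. They predict with an average model, or average the predictors of the modes, and prove stability when the modes are sufficiently close.

Della Rossa [9] characterizes stability, without control, under lower and upper bounds on the switching intervals. For delay-free switched plants, controllers with access to the whole past are studied in [10], and subspace criteria for fixed-time stabilization in discrete time are given in [11]. We know of no earlier necessary condition on the dwell-time window for stabilization under input delay.

### 1.3 Contributions to the Limits of Delay Compensation

We consider one input and two controllable modes, at any distance from each other.

(i) If the monodromy matrix has no eigenvalue of modulus one, then $D\eta^\star(D)/\tau^2$ tends to $0$, $1$ or $\infty$ (Theorem 1). In the middle case we obtain a necessary and sufficient condition for stabilizability that contains no system matrix. It holds for all long delays, except those at or exponentially little above a multiple of $\tau$.

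(ii) If the system matrix is fixed with spectral abscissa zero and the input matrix changes sign, the limit is $2$ (Theorem 2). Such a plant can be stabilized even when the controller never knows the sign with which its input will act.

The designs use known ingredients: act-and-wait control [12] (see also [13]), steering with a Gramian, low-gain feedback [14], and the gambler's doubling strategy. The signals in Lemma 10 are square-wave versions of minimum-shift keying, and their expansion into pulses is modeled on [15].

### 1.4 Relation to Paper [1]

Paper [1] assumes both dwell-time bounds, but the upper one enters only its decay estimate. It regards closeness of the modes as unavoidable and proposes the use of further dwell-time information as future work. The minimum dwell time required by its proof is, in its notation, $\ln\mu/\beta$ with $\mu\ge e^D$ and $\beta\le1$, which is at least $D$.

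Here $\tau$ is fixed while $D$ grows. We show that, for two controllable modes, a narrow window can replace closeness of the modes, and we determine how narrow it must be. Paper [1] allows more modes and only requires them to be stabilizable. Section 4.2 shows that our trade-off can fail with three modes.

### 1.5 Organization of the Paper

Section 2 sets up the problem and the two designs. Section 3 contains the theorems and their proofs. Section 4 gives examples, and Section 5 lists what remains open.

## 2. Problem Formulation and Control Design

### 2.1 Two-Mode Systems with Input Delay

Consider
$$\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}v(t),\qquad v(t)=U(t-D),\tag{1}$$
with $X\in\mathbb R^n$, $U\in\mathbb R$, $D>0$, and initial data $X_0\in\mathbb R^n$, $U_0\in L^2[-D,0]$. **Both pairs $(A_i,B_i)$ are assumed controllable.**

The signal $\sigma:[0,\infty)\to\{1,2\}$ is right-continuous. It is *admissible* if its switching instants $t_1<t_2<\cdots$ satisfy, with $t_0=0$,
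$$\tau\le t_{j+1}-t_j\le\tau+\eta,\qquad j\ge0.\tag{2}$$
This is the class of [1], with $\tau_d=\tau>0$ and $\bar\tau_d=\tau+\eta<\infty$. We call the differences in (2) *sojourns* and write throughout
$$k=\lfloor D/\tau\rfloor .$$
A *free motion* is a solution of $\dot x=A_\sigma x$. Its transition matrix is $\Phi_\sigma$.

A *causal controller* assigns to each $(X_0,U_0,\sigma)$ an input $v^\sigma\in L^2_{\rm loc}$, equal to $U_0(\cdot-D)$ on $[0,D]$, such that for fixed initial data
$$\sigma=\sigma'\text{ on }[0,s)\quad\Longrightarrow\quad v^\sigma=v^{\sigma'}\text{ a.e. on }[0,s+D].\tag{3}$$
This includes every well-posed deterministic feedback of present and past states, inputs and modes. The system is *stabilizable* if some causal controller achieves
$$|X(t)|+\|U\|_{L^2[t-D,t]}\le c_1e^{-c_2t}\big(|X_0|+\|U_0\|_{L^2}\big),\qquad t\ge0,\tag{4}$$
with $c_1,c_2>0$ independent of the initial data and of the admissible signal.

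Stabilizability is preserved when $\eta$ decreases. We denote by $\eta^\star(D)$ the supremum of the $\eta$ for which it holds.

### 2.2 Predictor-Based Design via Windows of Known Mode

Suppose that $k\eta<\tau$, and set
$$H=(k+1)\tau,\qquad \omega=H-\max\{D,k(\tau+\eta)\}>0 .$$
If $s=t_j$, then $t_{j+k}\le s+H-\omega$ and $t_{j+k+1}\ge s+H$. The mode $i$ on $[s+H-\omega,s+H)$ is therefore known at time $s$, and this interval begins no earlier than $s+D$.

Fix an even integer $\nu\ge k+1$. Let $s_0$ be the first switching into mode 1 at or after time $D$, and let $s_{l+1}$ be the $\nu$-th switching after $s_l$. Let $\Phi_0$ be the transition matrix over $[0,H]$ for the signal that starts in mode 1 and has all sojourns equal to $\tau$. For $t\in[s_l+H-\omega,s_l+H)$ set
$$v(t)=-B_i^Te^{A_i^T(s_l+H-t)}\Big(\int_0^\omega e^{A_i\theta}B_iB_i^Te^{A_i^T\theta}d\theta\Big)^{-1}\Phi_0X(s_l),\tag{5}$$
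and set $v(t)=0$ at all other $t>D$. This controller is causal, and it gives $X(s_{l+1})=R_lX(s_l)$ with
$$R_l=\Phi_\sigma(s_{l+1},s_l+H)\big(\Phi_\sigma(s_l+H,s_l)-\Phi_0\big).\tag{6}$$

### 2.3 Low-Gain Design via Betting on the Unknown Mode

The second design is for the plant
$$\dot X=AX+\xi(t)Bv,\qquad \max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}A\}=0,\tag{7}$$
where $\xi=1$ in mode 1 and $\xi=-1$ in mode 2. We first build a causal signal whose correlation with $\xi$ is always positive.

Fix an open interval $I\subset(D,\infty)$ of offsets $u$. A *bet* has an anchor time $\theta$ and a stake $w(u)$, both known at time $\theta$. It pays $w(u)\xi(\theta+u)$. We list the bets for $\xi(0)=1$. If $\xi(0)=-1$, use the bets for $-\xi$ with opposite stakes.

*(i) Case $k\ge2$ and $k\eta<2\tau$.* Take $I=\big(\max\{D,(k-1)\tau+k\eta\},(k+1)\tau\big)$ and put
$$f_i=(-1)^{i+k}\xi(t_i+u),\qquad g_i=(-1)^{i+k+1}\xi(t_i+\tau+u).$$
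The bets, anchored at the times $t_i$ and $t_i+\tau$, are those whose payoffs are the terms of
$$f_0f_{k+1}+\sum_{i=0}^k(f_i+f_{i+1}-2g_i).\tag{8}$$
The first term is anchored at $t_{k+1}$. Its stake uses $f_0$, which is known at time $u<t_{k+1}$.

*(ii) Case $k\le1$, any $\eta$.* Take $I=(\max\{D,\tau\},2\tau)$. At each time $j\tau<t_1$, $j\ge0$, anchor a bet with stake $-2^j$. Let $J$ be the last such $j$. At $t_1$ anchor one more bet, with stake $2^J$ if $t_1\le(J-1)\tau+u$ and stake zero otherwise.

In both cases define
$$m^\sigma(t)=\frac1{|I|}\sum_{\text{bets }(\theta,w)}w(t-\theta)\,\mathbf 1_I(t-\theta).\tag{9}$$
This function satisfies (3). By (2), there are $\bar m$ and $T$, independent of $\sigma$, such that $|m^\sigma|\le\bar m$ and $m^\sigma$ vanishes outside $[D,T]$.

We use the following fact [14, Chapter 2]. If $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part, then for $\varepsilon\in(0,1]$ the equation
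$$A^TP+PA-PBB^TP+\varepsilon I_n=0\tag{10}$$
has a unique solution $P>0$, and $P\to0$ as $\varepsilon\to0$.

The controller runs in episodes. The first starts at the first switching at or after $D$, with $v=0$ from $D$ until then. An episode that starts at $s$ ends, and the next begins, at the first switching at or after $s+T$. Its length is at most $T'=T+\tau+\eta$. Put $q(t)=B^TPe^{At}X(s)$ and $\|q\|=\max_{[0,T']}|q|$. During the episode apply
$$v(s+t)=-(T'+1)\,m^{\sigma(s+\cdot)}(t)\,\frac{\|q\|^2q(t)}{q(t)^2+\alpha\|q\|^2},\tag{11}$$
with $v=0$ if $q\equiv0$. The parameters $\alpha,\varepsilon>0$ are chosen in Lemma 9.

## 3. Stabilizability Analysis

### 3.1 The Three Regimes of System (1)

Set
$$E=A_1-A_2,\qquad F=B_1-B_2,\qquad M=e^{A_2\tau}e^{A_1\tau}.$$
Call a subspace *invariant* if both $A_1$ and $A_2$ preserve it. Let $\mathcal W$ be the smallest invariant subspace containing the images of $E$ and $F$. Let $\rho_{\mathcal W}$ be the spectral radius of $M$ on $\mathcal W$.

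A maximal chain of invariant subspaces puts $A_1,A_2$ in block upper triangular form. Call a diagonal block *switched* if $A_1$ and $A_2$ differ on it. Let $\rho_{\rm sw}$ be the largest spectral radius of $M$ on a switched block. Empty maxima are zero.

By the Jordan–Hölder theorem, $\rho_{\rm sw}$ does not depend on the chain. Since the modes coincide on $\mathbb R^n/\mathcal W$, we have $\rho_{\rm sw}\le\rho_{\mathcal W}$.

**Theorem 1.** *Consider (1), (2), with one input and two controllable modes. There are $\kappa,\kappa',D_0>0$, depending only on the modes and on $\tau$, such that the following hold for $D\ge D_0$.*

*(a) If $\rho_{\mathcal W}<1$, then $\eta^\star(D)\ge\kappa$.*

*(b) If $\rho_{\rm sw}<1<\rho_{\mathcal W}$, then $\tau/k\le\eta^\star(D)\le\tau/(k-1)$. If moreover $D\ge k\tau+e^{-\kappa D}$, the system is stabilizable if and only if*
$$\lfloor D/\tau\rfloor\,\eta<\tau.\tag{12}$$

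*(c) If $\rho_{\rm sw}>1$, then $e^{-\kappa'D}\le\eta^\star(D)\le e^{-\kappa D}$.*

The cases are exhaustive when $M$ has no eigenvalue of modulus one. In them $D\eta^\star(D)/\tau^2$ tends to $\infty$, $1$ and $0$, respectively. In case (b), for the delays covered by (12), controller (5) succeeds whenever any causal controller does. The distance between the modes affects only $\kappa$ and $D_0$.

### 3.2 The Doubled Margin of System (7)

**Theorem 2.** *Consider (7), (2), with $(A,B)$ controllable and any $D>0$.*

*(a) If $k\le1$ or $k\eta<2\tau$, then (11) is stabilizing for suitable $\alpha,\varepsilon$.*

*(b) If $\lfloor k/2\rfloor\eta\ge\tau$, the system is not stabilizable.*

*Hence $\eta^\star(D)=2\tau/k$ for even $k\ge2$, and $2\tau/k\le\eta^\star(D)\le2\tau/(k-1)$ for odd $k\ge3$.*

Suppose that $k\ge2$, $D>k\tau$ and $\tau\le k\eta<2\tau$. The proof of Lemma 6 shows that the past never determines the mode one delay ahead. The plant is nevertheless stabilizable.

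### 3.3 Proof of Theorem 1

Lemma 1 gives the positive statements. For the negative ones, we move a single switching instant and measure the effect on the closed loop. Lemmas 2 and 3 show that the immediate effect is exponentially smaller than the largest effect within one delay. Lemmas 4–7 show that the two differ by at most a polynomial factor.

**Lemma 1 (Sufficiency).** *Statement (a) holds. For large $D$ and suitable $\nu$, controller (5) is stabilizing in case (b) if $k\eta<\tau$, and in case (c) if $\eta\le e^{-\kappa'D}$.*

*Proof.* Suppose that $M$ has spectral radius below one on an invariant subspace or a diagonal block. There, all matrices $e^{A_2\theta_2}e^{A_1\theta_1}$ with $\theta_1,\theta_2$ near $\tau$ contract a common norm. For $\eta$ below a constant, free motions there decay exponentially, uniformly in $\sigma$ and in the initial time.

In case (a), the quotient of (1) by $\mathcal W$ is time-invariant and controllable, so ordinary predictor feedback [4] stabilizes it. The component in $\mathcal W$ is uniformly exponentially stable and is driven by exponentially decaying signals. This gives (4).

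In case (b), $\eta<\tau/k$ is small. The matrices (6) are block triangular, and their unswitched diagonal blocks vanish. For large $\nu$, the first factor in (6) makes the switched diagonal blocks have norm at most $1/2$. The $R_l$ are uniformly bounded, so a fixed rescaling of the blocks gives $|R_l|\le3/4$.

In case (c), take $\nu\le k+2$. On $[s_l,s_l+H]$ the signal differs from the periodic one on a set of measure at most $k^2\eta$. Variation of constants gives $|R_l|\le\eta e^{CD}$ for $\eta\le1$, with $C$ independent of $D$. For $\kappa'>C$ and large $D$, both $k\eta<\tau$ and $|R_l|\le1/2$ hold.

In the last two cases $s_{l+1}-s_l$ is bounded, and on $[s_l,s_{l+1}]$ both $|X|$ and $|v|$ are at most a constant times $|X(s_l)|$. Hence (4) holds. ∎

For the rest of this subsection, assume case (b) or (c), and suppose that a stabilizing controller exists.

*Reduction.* In case (b), let $\mathcal V$ be the largest invariant subspace on which $M$ has spectral radius at most one. In case (c), let $\mathcal V$ be maximal among the invariant subspaces having no switched block of spectral radius above one.

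Project all trajectories to $\mathbb R^n/\mathcal V$, keeping the notation. They satisfy (1) with controllable modes and are bounded uniformly in $\sigma$. Their inputs are in $L^2$ and satisfy (3). In the quotient, let $\mathcal K$ be the largest invariant subspace of $\ker E$. Then:

- **(Q1)** $M$ has spectral radius above one on every nonzero invariant subspace.
- **(Q2)** $(E,F)\ne0$.
- **(Q3)** In case (c), $\mathcal K=\{0\}$.

In case (b), (Q1) follows from maximality and (Q2) from $\mathcal W\not\subset\mathcal V$. In case (c) the quotient is nonzero. By maximality, each of its minimal nonzero invariant subspaces is a switched block of spectral radius above one, which gives all three properties.

*Conventions.* All signals start in mode 1, so mode 1 begins at the even instants $t_{2j}$. Positive constants $c,C$ depend only on the modes and $\tau$, and may change from line to line. We take $D$ large and $\eta$ small, and fix $h\in(0,\eta]$. We write
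$$a\lesssim b\quad\text{for}\quad a\le C(D/h)^Cb .$$
By (Q2), we can fix a constant $U_0$ and a state $X_0$ such that $EX(\tau)+FU_0\neq0$.

*Shifts.* A *shift* is a pair of admissible signals $\sigma,\sigma'$ whose switching instants coincide except for one, which is at $s$ for $\sigma$ and at $s'>s$ for $\sigma'$. Put $d=X^\sigma-X^{\sigma'}$. By (3), $d$ vanishes on $[0,s]$ and is a free motion on $[s',s+D]$. Taking suprema over all shifts, define
$$\delta=\sup|d(s')|,\qquad \Delta=\sup\max_{t\le s+D}|d(t)|.$$

For $t\in(s,s']$, moving the instant from $s$ to $t$ is also a shift, and it gives the same $d(t)$. Hence
$$|d|\le\delta\quad\text{on }[s,s'].\tag{13}$$
Moving $t_1$ from $\tau$ to $\tau+\epsilon$, with $t_2=2\tau+\eta$, gives $d(s')=-\epsilon(EX(\tau)+FU_0)+o(\epsilon)$. Therefore $0<\delta\le\Delta<\infty$.

**Lemma 2 (Excitation by small timing changes).** *Let $L$ be a matrix and $\mathcal N$ the largest invariant subspace of $\ker L$. For even $r$ put $\Psi(\theta)=e^{A_2\theta_r}e^{A_1\theta_{r-1}}\cdots e^{A_2\theta_2}e^{A_1\theta_1}$. There are an even $r\ge2$, a number $K\ge1$ and $\eta_0>0$ such that, for every $x$ and $0<\eta\le\eta_0$, some $\theta\in[\tau,\tau+\eta/2]^r$ satisfies*
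$$|L\Psi(\theta)x|\ge\eta^K\operatorname{dist}(x,\mathcal N).$$

*Proof.* The subspaces $\mathcal N_r=\{x:L\Psi(\theta)x=0\text{ for all }\theta\in\mathbb R^r\}$ decrease with $r$. Their intersection contains $\mathcal N$, lies in $\ker L$, and is preserved by every $e^{A_it}$. So it equals $\mathcal N$, and $\mathcal N_r=\mathcal N$ for some $r$.

It suffices to treat unit vectors $x\perp\mathcal N$. For these, the analytic function $\theta\mapsto L\Psi(\theta)x$ is nonzero. By finite dimensionality, there is a $K'$ such that its Taylor polynomial of degree $K'$ at $(\tau,\dots,\tau)$ is nonzero for all such $x$. By compactness, the norm of its coefficient vector is bounded below.

Rescaling and equivalence of norms on polynomials show that this polynomial reaches norm at least $c\eta^{K'}$ on $[\tau,\tau+\eta/2]^r$. The remainder is $O(\eta^{K'+1})$. Take $K=K'+1$. ∎

**Lemma 3 (Amplification during the delay).** *There is $\gamma>0$, depending only on the modes and $\tau$, such that $\delta\lesssim e^{-\gamma D}\Delta$.*

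*Proof.* Let $L$ be the spectral projector of $M$ for the eigenvalues of modulus above one. There is $\varrho>1$ with $|M^ly|\ge c\varrho^l|Ly|$ for all $y$ and $l\ge0$. By (Q1), $\mathcal N=\{0\}$.

Given a shift, let $t_i$ be the first even instant after $s'$ and let $x=d(t_i)$. Then $|x|\ge c|d(s')|$. After $t_i$, continue both signals with the sojourns $\theta$ of Lemma 2, followed by sojourns $\tau$. This is a shift with the same $d$ up to $t_i$.

At its last even instant before $s+D$ we have $d=M^l\Psi(\theta)x$ with $l\ge D/(2\tau)-C$. Hence $\Delta\ge c\varrho^{D/(2\tau)}\eta^K|d(s')|$. ∎

**Lemma 4 (Direction of the errors).** *Every shift satisfies $\operatorname{dist}(d(t),\mathcal K)\lesssim\delta$, and hence $|Ed(t)|\lesssim\delta$, for $t\le s+D$.*

*Proof.* Use Lemma 2 with $L=E$. Since $\mathcal K$ is invariant, the distance of a free motion from $\mathcal K$ changes by a bounded factor in bounded time. By (13), it therefore suffices to treat $x=d(t_i)$ at even instants $t_i>s'$ with $t_i+(r+1)(\tau+\eta)\le s+D$.

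After $t_i$, continue both signals with the sojourns $\theta$ given by Lemma 2 for $x$, followed by sojourns $\tau+\eta$. At $p=t_i+\theta_1+\dots+\theta_r$ both switch to mode 1, and their states differ by $y=\Psi(\theta)x$.

For $0<\epsilon\le\eta/2$, postpone this switching to $p+\epsilon$ in both signals. The four signals so obtained are admissible and agree on $[0,s)$, so they have the same input up to $s+D$. At time $p+\epsilon$, the difference of states is $e^{A_1\epsilon}y$ without the postponement and $e^{A_2\epsilon}y$ with it. Each postponement is itself a shift, so
$$|(e^{A_1\epsilon}-e^{A_2\epsilon})y|\le2\delta .$$
The matrix $e^{A_1\epsilon}-e^{A_2\epsilon}-\epsilon E$ is $O(\epsilon^2)$ and vanishes on $\mathcal K$. Consequently
$$2\delta\ge(\epsilon\eta^K-C\epsilon^2)\operatorname{dist}(x,\mathcal K).$$
Take $\epsilon=c\eta^K$ with $c$ small. ∎

**Lemma 5 (Signals with a common past).** *If admissible signals $\sigma,\sigma'$ agree on $[0,s)$, $s>0$, then $|E(X^\sigma-X^{\sigma'})|\lesssim\delta$ on $[0,s+D]$.*

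*Proof.* Let $t_i$ be the last instant before $s$, possibly $t_0$. Let $a_1,a_2,\dots$ and $a_1',a_2',\dots$ be the sojourns that follow it. Only the first $l=\lceil D/\tau\rceil+1$ of them affect the states on $[0,s+D]$. We may thus assume that the two sequences are
$$(a_1,\dots,a_l,a_1',\dots,a_l',\tau,\tau,\dots)\quad\text{and}\quad(a_1',\dots,a_l',a_1,\dots,a_l,\tau,\tau,\dots).$$

Moving $a_1',\dots,a_l'$ forward in turn changes the first into the second by $l^2$ swaps of adjacent entries. The leading entry is always $a_1$ or $a_1'$, so all intermediate signals agree on $[0,s)$. Each nontrivial swap moves exactly one instant, and so is a shift at or after time $s$. Add the bounds of Lemma 4. ∎

The next two lemmas assume that, for an integer $N\ge2$,
$$\eta=\tau/N,\qquad h\le D-N\tau.\tag{14}$$

**Lemma 6 (Smallness of the mode difference).** *Under (14), the function $z^\sigma=EX^\sigma+Fv^\sigma$ satisfies $|\int_Jz^\sigma|\lesssim\delta$ for every admissible $\sigma$ and every interval $J\subset[D,\infty)$ of length at most one.*

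*Proof.* By subdividing, we may assume that $J\subset[t,t+h]$ with $t\ge D$. Put $s=t+h-D>0$. Then $J\subset[s+N\tau,s+D]$.

Let $t_i$ be the last instant before $s$, and put $a=\max\{s,t_i+\tau\}$ and $b=t_i+\tau+\eta$. Among admissible signals that agree with $\sigma$ on $[0,s)$, the instant $t_{i+1+j}$ ranges over
$$W_j=[a+j\tau,\ b+j(\tau+\eta)].$$
If $a=s$, set $j_0=N$. Otherwise $b-a=\eta$, and we set $j_0=N-1$. In both cases $a+j_0\tau\le s+N\tau$, and $W_j$ has length at least $\tau$ for $j\ge j_0$. Hence $J$ splits into at most two intervals $[p,p']$, each inside some $W_j$ with $j\ge1$.

Since $p'-p\le\eta$ and $[p,p']\subset W_j$, the set $W_{j-1}\cap[p'-\tau-\eta,p-\tau]$ is nonempty. Place $t_{i+j}$ in this set, place $t_{i+j+1}$ at $p$ or at $p'$, and place $t_{i+j+2}$ at $p+\tau+\eta$. This gives a shift $(\sigma_1,\sigma_2)$ whose signals agree with $\sigma$ on $[0,s)$.

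On $[p,p']$ its difference satisfies $\dot d=A_{\sigma_2}d\pm z^{\sigma_1}$. By (13), $|\int_p^{p'}z^{\sigma_1}|\le C\delta$. On the same interval $v^\sigma=v^{\sigma_1}$, so $z^\sigma-z^{\sigma_1}=E(X^\sigma-X^{\sigma_1})$. Lemma 5 bounds this term. ∎

**Lemma 7 (Inversion of the input channel).** *Under (14), $\Delta\lesssim\delta$.*

*Proof.* Fix a shift. For $t\ge s'$ put $\tilde v=v^\sigma-v^{\sigma'}$, $z=Ed+F\tilde v$ and $w=z\mathbf 1_{\{\sigma=2\}}$. Then
$$\dot d=A_1d+B_1\tilde v-w .$$
The integrals of $z$ over intervals of length at most one are $\lesssim\delta$. Before $s+D$ this follows from Lemma 4, because $\tilde v=0$. After $s+D$ it follows from Lemma 6. The same bound holds for $w$, since such an interval contains boundedly many switchings.

Take Laplace transforms with time origin $s'$, on the line $\operatorname{Re}\lambda=1/D$. They exist because $d$ is bounded and $\tilde v\in L^2$. Integration by parts gives $|\hat z|+|\hat w|\lesssim|\lambda|\delta$. With $g=d(s')-\hat w$,
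$$\hat d=(\lambda-A_1)^{-1}(g+B_1\hat{\tilde v}),\qquad \hat z=E(\lambda-A_1)^{-1}g+G(\lambda)\hat{\tilde v},$$
where $G(\lambda)=E(\lambda-A_1)^{-1}B_1+F$.

If $G$ vanished identically, then $F=0$ and $EA_1^jB_1=0$ for all $j$. Controllability would give $E=0$, contradicting (Q2). So some entry of $G$ is nonzero, and we use it to eliminate the scalar $\hat{\tilde v}$. This expresses $\hat d$ as a rational matrix, depending only on the modes, applied to $(g,\hat z)$. For large $D$, its poles are at distance at least $1/D$ from the line. Therefore
$$|\hat d(\lambda)|\lesssim(1+|\lambda|)^C\delta .$$

Choose $\epsilon_0>0$ such that all free motions satisfy $|x(t-\theta)-x(t)|\le|x(t)|/2$ for $0\le\theta\le\epsilon_0$. Fix a smooth $\varphi\ge0$ with integral one and support in $(0,\epsilon_0)$. For $s'+\epsilon_0\le t\le s+D$,
$$|d(t)|\le2\Big|\int\varphi(\theta)d(t-\theta)\,d\theta\Big|=\frac1\pi\Big|\int_{\operatorname{Re}\lambda=1/D}e^{\lambda(t-s')}\hat\varphi(\lambda)\hat d(\lambda)\,d\lambda\Big|\lesssim\delta .$$
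Here $|e^{\lambda(t-s')}|\le e$, and $\hat\varphi$ decays faster than any power, uniformly for $D\ge1$. For $t\le s'+\epsilon_0$, (13) gives $|d(t)|\le C\delta$. ∎

*Proof of Theorem 1.* In case (c), Lemma 4 and (Q3) give $\Delta\lesssim\delta$. In case (b), Lemma 7 gives the same bound under (14). Since $0<\Delta<\infty$, Lemma 3 yields
$$e^{\gamma D}\le C(D/h)^C .$$
With $\kappa=\gamma/(2C)$ and $h=e^{-\kappa D}$, this is false for large $D$.

In case (c), take $\eta=h$. In case (b), take $N=k-1$, or take $N=k$ if $D\ge k\tau+h$. For large $D$ these choices satisfy (14) and $h\le\eta$. No stabilizing controller exists for these widths, hence none exists for larger ones. Lemma 1 completes the proof. ∎

### 3.4 Proof of Theorem 2

Lemmas 8 and 9 prove (a), and Lemma 10 proves (b).

**Lemma 8 (Positive net gain).** *The function (9) satisfies $\int\xi\,m^\sigma\ge1$ for every admissible $\sigma$.*

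*Proof.* The integral is the average over $u\in I$ of the total payoff. We show that this payoff is always at least one. We may assume that $\xi(0)=1$.

In case (i), the choice of $I$ gives
$$t_{i+k-1}<t_i+u<t_{i+k+1},\qquad t_{i+k}<t_i+\tau+u<t_{i+k+2}.$$
Thus $f_i=1$ exactly when $t_{i+k}\le t_i+u$, and $g_i=1$ exactly when $t_{i+k+1}\le t_i+\tau+u$. Since sojourns are at least $\tau$, $g_i=1$ implies $f_i=f_{i+1}=1$. All these quantities are $\pm1$, so
$$f_i+f_{i+1}-2g_i\ge|f_{i+1}-f_i|,\qquad f_0f_{k+1}=1-|f_{k+1}-f_0| .$$
By the triangle inequality, (8) is at least one.

In case (ii), $J\tau<t_1\le(J+1)\tau<J\tau+u$. Suppose first that $t_1>(J-1)\tau+u$. Then $J\tau+u\in[t_1,t_1+\tau)$, where $\xi=-1$. Bet $J$ pays $2^J$, and the earlier bets lose at most $2^J-1$.

Otherwise $J\ge1$ and $(J-1)\tau+u\in[t_1,t_1+\tau)$. The bets $0,\dots,J-1$ then pay at least one in total. The remaining two pay $2^J\big(\xi(t_1+u)-\xi(J\tau+u)\big)$. This is nonnegative, because $t_1<J\tau+u<t_1+u$ and $\xi$ is nondecreasing on $[t_1,t_1+2\tau)$. ∎

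**Lemma 9 (Stability under (11)).** *For small $\alpha$, and then small $\varepsilon$, controller (11) achieves (4).*

*Proof.* Every $q$ lies in the span of the entries of $e^{At}$, a fixed finite-dimensional space of analytic functions. On its unit sphere, the continuous function $q\mapsto\int_0^{T'}\alpha/(q^2+\alpha)\,dt$ decreases to zero as $\alpha\downarrow0$. By Dini's theorem, we can fix $\alpha$ so that it is at most $1/(2\bar m)$.

By Lemma 8, over an episode we then have $2\int\xi qv\le-(T'+1)\|q\|^2$. Hence
$$\int(q^2+2\xi qv)\le-\|q\|^2.\tag{15}$$

Put $V=X^TPX$ and $y=B^TPX$. By (10),
$$\dot V=-\varepsilon|X|^2+y^2+2\xi yv .$$
With constants $C'$ independent of $\varepsilon$, we have $|v|\le C'\|q\|$ and therefore $|y(s+t)-q(t)|\le C'|P|\,\|q\|$. Since $P\to0$, (15) gives $\int(y^2+2\xi yv)\le0$ for small $\varepsilon$.

The motion is free on $[s,s+D]$. So over the episode, $V$ decreases by at least $\varepsilon\int_0^D|e^{At}X(s)|^2dt$, which is at least a fixed fraction of $V(s)$. Episodes have bounded length, and within them $|X|$ and $|v|$ are at most a constant times $|X(s)|$. This proves (4). ∎

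**Lemma 10 (Signals that cancel every input on average).** *If $N\ge1$ is an integer, $N\eta\ge\tau$ and $D\ge2N\tau$, then (7) is not stabilizable.*

*Proof.* Cut time into blocks of length $L=(N+1)\tau$, numbered from zero. Divide each block into either $N$ or $N+1$ equal sojourns. All resulting signals are admissible. With $\xi(0)=1$, they correspond bijectively to the sequences of signs $a_j=\xi(jL)$ with $a_0=1$.

Let $\phi_l$ be the square wave on a block that starts at $+1$ and has $l$ equal pieces. On block $j$,
$$\xi=a_j\frac{\phi_N+\phi_{N+1}}2+(-1)^Na_{j+1}\frac{\phi_N-\phi_{N+1}}2 .$$
The two waves agree during the first $\tau$ time units of the block and are opposite during the last $\tau$. Therefore $\xi=\sum_ja_j\psi_j$, where each $\psi_j$ is a fixed function vanishing outside $[jL-N\tau,jL+N\tau)$.

Take any causal controller and $U_0=0$. Then $\psi_0v=0$. For $j\ge1$, reversing $a_j$ leaves the signal unchanged before $jL-N\tau$. By (3) and $D\ge2N\tau$, it leaves $\psi_jv$ unchanged.

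Fix $t$ and average over the finitely many signs that affect $[0,t]$. Every term $a_j\psi_jv$ averages to zero, so the average of $X(t)$ is $e^{At}X_0$. As $A$ is not Hurwitz, this contradicts (4). ∎

*Proof of Theorem 2.* Part (a) is Lemma 9. Part (b) is Lemma 10 with $N=\lfloor k/2\rfloor$. ∎

## 4. Examples

### 4.1 Margins of Simple Plants

All four behaviors occur for $\dot x=a_\sigma x+b_\sigma U(t-D)$ with $b_1b_2\ne0$.

| Modes | $\eta^\star(D)$ as $D\to\infty$ |
|---|---|
| $a_1+a_2<0$ | bounded away from zero |
| $a_1=a_2=0,\ b_1=-b_2$ | $\sim2\tau^2/D$ |
| $a_1=a_2>0,\ b_1\ne b_2$ | $\sim\tau^2/D$ |
| $a_1\ne a_2,\ a_1+a_2>0$ | exponentially small |

Case (b) also contains systems with $A_1\ne A_2$. Consider an unstable plant driven through an actuator whose bandwidth switches:
$$\dot x_1=x_1+x_2,\qquad \dot x_2=-a_\sigma\big(x_2-U(t-D)\big),\qquad 0<a_1<a_2 .$$
Here $\rho_{\rm sw}=e^{-(a_1+a_2)\tau}$ and $\rho_{\mathcal W}=e^{2\tau}$. Theorem 1(b) applies however close or far apart the two bandwidths are.

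For sojourns in $[1,1.01]$ and $A_1=A_2$, the matrices (6) vanish. Controller (5) then brings the state to zero in finite time for every $D<100$. With the same window, plant (7) is stabilizable if and only if $D<200$. With the window $[0.9,3]$ used in the simulations of [1], plant (7) is stabilizable if and only if $D<1.8$.

### 4.2 Effect of a Third Mode

With three modes in unknown order, even $\eta=0$ may not suffice. Take $\dot x=x+b_\sigma v$ with distinct nonzero $b_1,b_2,b_3$, and let the mode change at every multiple of $\tau$. Suppose that a stabilizing controller exists and $k\ge1$. Fix initial data with $x(0)\ne0$, and put
$$\Gamma=\sup_{\sigma,j}|x(j\tau)|\in(0,\infty),\qquad w_j=\int_{j\tau}^{(j+1)\tau}e^{j\tau-t}v(t)\,dt .$$

Every history on $[0,j\tau)$ has two continuations that differ only on $[j\tau,(j+1)\tau)$. By (3), their states at $(j+k)\tau$ differ by $(b_i-b_{i'})e^{k\tau}w_j$ with $i\ne i'$. Hence $|w_j|\le Ce^{-k\tau}\Gamma$ for every signal.

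Boundedness of $x$ gives $x(j\tau)=-\sum_{l\ge0}e^{-l\tau}b_{\sigma((j+l)\tau)}w_{j+l}$. Thus $\Gamma\le Ce^{-k\tau}\Gamma$, which is impossible for large $D$.

## 5. Conclusions and Future Work

For one input and two controllable modes whose monodromy matrix has no eigenvalue of modulus one, a narrow dwell-time window removes the need for the modes to be close. For long delays, the tolerable width stays bounded below, is asymptotic to $\tau^2/D$, or is exponentially small. For the sign-reversing plants (7) it is asymptotic to $2\tau^2/D$.

We have not determined the exact exponent in Theorem 1(c), the exact margin at the delays excluded from (12), or the exact margin for odd $k\ge3$ in Theorem 2. Other systems with $\rho_{\mathcal W}=1$ or $\rho_{\rm sw}=1$, several inputs, and robustness to errors in the model also remain to be treated.
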